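# Separated Cutpoints and the Complexity of Learning Unions of Boxes from Smooth Numerical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logical analysis of numerical data describes the positive class as a union of $N$ boxes in $d$ dimensions. We study the cost of finding such a description from random examples. Suppose that the data have a density with a fixed smoothness constant (the attributes may be dependent). Suppose also that the side lengths of the boxes, and the distances of their cutpoints from the ends of the range, are bounded below by a constant. If the cutpoints of different boxes are an inverse polynomial apart, then a union of boxes with error $\epsilon$ can be found from polynomially many examples in time $\mathrm{poly}(d)\,(N/\epsilon)^{O(\log\log (N/\epsilon))}$, however the boxes overlap. An inverse-polynomial random perturbation of each box supplies the separation. For boxes of degree at most $k$, the time is $k^{O(k)}$ times a polynomial. Among statistical query algorithms, both bounds are optimal up to the constant in the exponent. For monotone unions with separated cutpoints, under smooth product distributions, polynomial time suffices.

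*Keywords:* Logical analysis of data, Pattern generation, Unions of boxes, Smoothed analysis, Statistical queries

## 1. Pattern generation for numerical data

### 1.1. Cutpoints, patterns and boxes

In the logical analysis of data (LAD), numerical attributes are made binary by comparing them with *cutpoints* [8, 9]. A conjunction of such comparisons is a *pattern*, and the points satisfying it form a box. The basic LAD classifier is a union of boxes which covers the positive observations and avoids the negative ones.

We work in $X=[0,1)^d$. A *box* is a product $B=I_1(B)\times\cdots\times I_d(B)$ of non-empty intervals $[a,a')$, called its *sides*. The endpoints other than $0$ and $1$ are its *lower* and *upper cutpoints*. We write
$$A(B)=\{j: I_j(B)\ne[0,1)\}$$
and call $|A(B)|$ the *degree* of $B$.

Anthony and Ratsaby [2] bounded the generalization error of a union of boxes that fits the sample. To use such a bound one must first find the boxes, and that is the problem considered here.

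### 1.2. The cost of finding patterns

The standard approach enumerates patterns of low degree [9]. For degree $k$ this means examining about $d^k$ sets of attributes. For uniformly distributed binary data, degree $O(\log(N/\epsilon))$ is enough to approximate a union of $N$ boxes, and one obtains Verbeurgt's quasi-polynomial algorithm for disjunctive normal form (DNF) [26]. When $N$ is polynomial in $d$, the resulting cost $d^{\Theta(\log N)}$ is unavoidable for statistical query algorithms [7].

Faster methods are known if the learner may request the labels of points of its choice. Jackson's algorithm [18] learns DNF in polynomial time under the uniform distribution. It has been extended to boxes of small degree [3] and to certain Bayesian networks [17]. Awasthi, Feldman and Kanade [4] obtain time $d^{O(\log\log d)}$ for polynomial-size DNF under the uniform distribution, using only queries close to sample points. These methods do not return a union of boxes. Queries have also been used to learn decision trees by decision trees in almost polynomial time [6], and to list candidate terms of a DNF in quasi-polynomial time [1].

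The closest earlier work without such queries is the smoothed analysis of Kalai, Samorodnitsky and Teng [19]; see also [12, 20]. They learn DNF in polynomial time under a product distribution whose biases have been randomly perturbed by a constant amount. In our terms, their attributes are independent and each has a single cutpoint, shared by all boxes. Their output is a polynomial threshold function. A related result for juntas under Markov random fields is given in [11].

### 1.3. Robustness and separation

A cutpoint is *robust*, in the sense of [2], if no observation lies close to it. This helps generalization, but it cannot by itself help computation: binary data are as robust as possible, and they already contain the DNF problem.

We show that computation is helped by observations that do lie close to the cutpoints, provided that the cutpoints of different boxes are slightly separated *from one another*. Under the smoothness and regularity conditions of Section 2, with fixed constants, an inverse-polynomial separation reduces the factor $d^k$ to $k^{O(k)}$. Boxes of unrestricted degree can then be learned in almost polynomial time. Since a small random perturbation separates the cutpoints, this is also a smoothed bound in the sense of Spielman and Teng [24].

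In comparison with [19], we allow dependent attributes, many cutpoints per attribute and inverse-polynomial perturbations, and the output is a union of boxes. On the other hand, each box is perturbed separately and the time is slightly more than polynomial. We prove that this excess is necessary for statistical query algorithms. To our knowledge, the best previous bound under our hypotheses was $(dN/\epsilon)^{O(\log(N/\epsilon))}$, obtained by enumerating patterns on a grid.

### 1.4. The method

Comparing the observations on the two sides of a cutpoint reveals the uncovered part of one face of one box. This is the principle of regression discontinuity [14]. It plays a role similar to that of the one-coordinate queries in [5].

The difficulty is that a box may be needed even though all its faces are covered by other boxes. Such a box produces no discontinuity. However, a path from a negative observation to the hidden box must cross some uncovered face, and this face points to attributes of the hidden box. We prove that, for almost every negative observation, the faces point to only a short list of possibilities.

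That proof adapts Razborov's encoding argument [22] for Håstad's switching lemma [16]. It also uses the duality between fractional covers and spread measures, due to Talagrand [25]; see also [13]. The sides of the output boxes come from a sparse grid, a standard device in numerical analysis [10].

## 2. Assessing the cost of learning

### 2.1. The probabilistic framework

The learner receives independent examples $(x,f(x))$, where $x$ has an unknown distribution $P$ on $X$ and $f:X\to\{0,1\}$ is the target. The error of a hypothesis $h$ is $P(h\ne f)$. Comparisons of real numbers have unit cost.

**Definition 2.1.** *For $\Lambda\ge1$, the distribution $P$ is $\Lambda$-smooth if it has a positive density $p$ such that*
$$p(x')\le \bigl(1+(\Lambda-1)|x_j-x'_j|\bigr)\,p(x)$$
*whenever $x$ and $x'$ differ only in coordinate $j$.*

This is a continuous counterpart of the local smoothness in [4]. It holds with $\Lambda=e^\beta$ if $\ln p$ is $\beta$-Lipschitz in each coordinate, and it is preserved by arbitrary mixtures. For example, take *any* distribution on $X$, and measure each attribute with an independent Gaussian error of fixed variance, conditioned on the reading staying in $[0,1)$. The readings are $\Lambda$-smooth, with $\Lambda$ independent of $d$.

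Under a $\Lambda$-smooth distribution, the conditional density of a coordinate, given any of the others, lies between $1/\Lambda$ and $\Lambda$. Hence, for measurable sets $J_j\subseteq[0,1)$ of length $|J_j|$,
$$P(x_j\in J_j\text{ for all }j\in S)\le\prod_{j\in S}\min\Bigl\{\Lambda|J_j|,\;1-\frac{1-|J_j|}{\Lambda}\Bigr\}.\tag{1}$$

A *statistical query* of tolerance $\tau$ specifies a function $\phi:X\times\{0,1\}\to[0,1]$ and receives a number within $\tau$ of $\mathbb E\,\phi(x,f(x))$. Such queries can be answered by sample averages, even under random classification noise [21]. Our algorithms use the data only in this way.

### 2.2. The targets, and separation

A *target* is a list of boxes $B_1,\dots,B_N$. We put $F=B_1\cup\cdots\cup B_N$ and $Z=X\setminus F$, and let $f$ be the indicator function of $F$.

**Definition 2.2.** *For $0<\sigma\le 1/2$, a target is $\sigma$-regular if every side of every box has length at least $\sigma$ and every cutpoint lies in $[\sigma,1-\sigma]$. For $0<\gamma\le1$, it is $\gamma$-separated if any two cutpoints of the same attribute that belong to different boxes differ by at least $\gamma$.*

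**Definition 2.3.** *The $\xi$-perturbation of a $\sigma$-regular target, where $0<\xi\le\sigma/3$, is obtained by adding to each cutpoint of each box an independent uniform element of $[-\xi,\xi]$.*

Every DNF gives a $\frac12$-regular target, with all cutpoints equal to $\frac12$. Thus regularity places no restriction on the logical structure of the target.

Throughout, $\epsilon,\delta\in(0,1/2)$, and
$$\kappa=\Lambda/\sigma,\qquad M=8N/\epsilon .$$
The learner is given these parameters, together with $\gamma$ or $\xi$.

## 3. Bounds on the cost of learning

### 3.1. The upper bound

**Theorem 3.1.** *Let $P$ be $\Lambda$-smooth, and let the target be $\sigma$-regular and $\gamma$-separated. Let $k$ be a given positive integer such that either every target box has degree at most $k$, or $k\ge\kappa\ln M$. There is an algorithm which, with probability at least $1-\delta$, outputs a union of boxes of degree at most $k$ with error at most $\epsilon$. It uses*
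$$\kappa^{O(k)}\,\mathrm{poly}(M,1/\gamma)\,\log(d/\delta)$$
*random examples, and runs in time*
$$(k\kappa)^{O(k)}\,\mathrm{poly}(d,M,1/\gamma,\log(1/\delta)).$$
*The output has at most $M^2$ boxes, and at most $N\cdot M^{o(1)}$ boxes if $k=O(\log M)$.*

*The algorithm is a statistical query algorithm. Its number of queries and its inverse tolerance obey the bound given for the time.*

The constants and polynomials in the two displayed bounds are absolute. In particular, neither $d$ nor $N$ is raised to a power depending on $k$.

**Corollary 3.2.** *Fix $\Lambda$ and $\sigma$. Let $P$ be $\Lambda$-smooth, and let the target be the $\xi$-perturbation of an arbitrary $\sigma$-regular target. With probability at least $1-\delta$ over the perturbation and the sample, a union of at most $N\cdot M^{o(1)}$ boxes with error at most $\epsilon$ can be found from $\mathrm{poly}(d,M,1/\xi,1/\delta)$ examples in time*
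$$M^{O(\log\log M)}\,\mathrm{poly}(d,1/\xi,1/\delta).$$

### 3.2. The lower bound

Say that a statistical query algorithm *learns* a family of targets if, for every member and every valid way of answering queries, it achieves error at most $\epsilon$ with probability at least $2/3$. Its hypothesis may have any form.

**Theorem 3.3.** *Let $k\ge8$ and $\epsilon=4^{-k-1}$, and consider algorithms that make at most $q$ queries of tolerance $\tau$.*

*(a) For every $\Lambda\ge1$ and $\sigma\le1/4$, there are a $\Lambda$-smooth product distribution and a family of $\sigma$-regular, $\gamma$-separated targets, with boxes of degree at most $k$ and with $d,N,1/\gamma\le2^{O(k)}\kappa^{O(1)}$, such that learning the family requires*
$$q/\tau^2\ge(k\kappa)^{k/33}.$$

*(b) For the uniform distribution and $d=k^2$, there is a family of $\frac14$-regular targets with $N=(k+1)2^{k-1}$ such that, for every $\xi<1/(12k)$, learning their $\xi$-perturbations requires*
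$$q/\tau^2\ge k^k=M^{\Omega(\log\log M)}.$$
*Here the success probability includes the perturbation.*

So, for statistical query algorithms, the factors $(k\kappa)^{O(k)}$ and $M^{O(\log\log M)}$ are optimal up to the constant in the exponent. Part (a) also shows that neither smoothness nor regularity can simply be omitted.

### 3.3. Monotone targets

A target is *monotone* if its boxes have no upper cutpoints. For monotone DNF under product distributions, the bounds in [12, 23] are quasi-polynomial in $N$. With separated cutpoints the cost is polynomial, even when $\sigma$ is inverse-polynomial.

**Theorem 3.4.** *Let $P$ be a $\Lambda$-smooth product distribution, and let the target be monotone, $\sigma$-regular and $\gamma$-separated. With probability at least $1-\delta$, a monotone union of $O(N\kappa\log(dN/\epsilon))$ boxes with error at most $\epsilon$ can be found from random examples in time $\mathrm{poly}(d,M,\kappa,1/\gamma,\log(1/\delta))$.*

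## 4. Pattern selection

The algorithm has three stages. A hat denotes an estimate obtained from statistical queries.

### 4.1. Finding the uncovered faces

The first stage has a parameter $\zeta\in(0,1)$. Put
$$K=\lceil\kappa\ln(2/\zeta)\rceil,\qquad \alpha=\frac{\zeta}{12K\Lambda},\qquad \frac1\omega=\Bigl\lceil\max\Bigl\{\frac{8\Lambda^2}{\alpha},\frac4\gamma,\frac4\sigma\Bigr\}\Bigr\rceil .$$
A *grid point* is a multiple of $\omega$. A *$j$-cylinder* is a subset of $X$ whose membership does not depend on $x_j$. For a grid point $c\in[2\omega,1-3\omega]$ and a $j$-cylinder $C$, define
$$J_{j,c}(C)=\frac{P\bigl(Z\cap C\cap\{c-\omega\le x_j<c\}\bigr)-P\bigl(Z\cap C\cap\{c+\omega\le x_j<c+2\omega\}\bigr)}{\omega}.$$
Two queries of tolerance $\alpha\omega/4$ estimate this to within $\alpha/2$. Each such quantity is estimated only once. For $s\in\{1,-1\}$, say that $C$ is *confirmed* for $(j,c,s)$ if $s\hat J_{j,c}(C)>\alpha$.

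`Face Detection`

Start with $\mathcal H=\emptyset$. For each $(j,c,s)$ for which $X$ is confirmed, do the following.

1. For each $i\ne j$, let $u_i$ be the least grid point in $(0,1]$ for which $\{x_i<u_i\}$ is confirmed. Let $v_i$ be the greatest grid point in $[0,1)$ for which $\{x_i\ge v_i\}$ is confirmed.
2. Replace $u_i$ by $0$ if $u_i\le\sigma$, and replace $v_i$ by $1$ if $v_i\ge1-\sigma$.
3. Form the product $H$ with sides $[u_i,v_i)$ for $i\ne j$. Its $j$th side is $[c+2\omega,c+3\omega)$ if $s=1$, and $[c-2\omega,c-\omega)$ if $s=-1$.
4. Add $H$ to $\mathcal H$ if it is non-empty and has degree at most $K$.

### 4.2. Growing patterns

Put $\eta=M^{-3}$, and run `Face Detection` with $\zeta=\eta/(4Nk\kappa^k)$. Then set
$$t=\lceil\log_2(8/\eta)\rceil,\qquad L=\lceil64\,k\,t\,K\kappa\rceil,\qquad \ell=\Bigl\lfloor\frac{\ln M}{\ln L}\Bigr\rfloor,\qquad D=\binom{k+\ell}{k}.$$
Note that $D\le(k+1)^\ell\le L^\ell\le M$. All queries have tolerance
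$$\tau=\min\{\alpha\omega/4,\;2^{-k}\eta/32\}.$$

The *violation set* of a box $B$ at a point $x$ is
$$V_B(x)=\{j:x_j\notin I_j(B)\}.$$
Let $\mathcal V(x)$ consist of the sets $V_H(x)$, for $H\in\mathcal H$, whose size is between $1$ and $k$. Consider the following fractional set-covering problem, which has a variable for each non-empty subset $U$ of a member of $\mathcal V(x)$:
$$\begin{aligned}\text{minimize}\quad&\sum_U g(U)L^{-|U|}\\ \text{subject to}\quad&\sum_{\emptyset\ne U\subseteq V}g(U)\ge1\quad(V\in\mathcal V(x)),\qquad g\ge0.\end{aligned}\tag{2}$$
If its value is at most $1$, let $g_x$ be the optimal solution returned by a fixed polynomial-time solver, extended by zero to all other sets. Otherwise let $g_x=0$. Optimality gives $0\le g_x\le1$.

Every $g_x$ is supported on the family $\mathcal U$ of non-empty sets of size at most $k$ that are contained in some $A(H)$. For a box $Q$ and $U\in\mathcal U$, define
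$$z_Q=P(Q\cap Z),\qquad w_Q(U)=\int_{Q\cap Z}g_x(U)\,dP(x).$$
Each can be estimated by one query. Put $\theta_u=\frac14\max\{(2k)^{-u},2^{-k}\}$, and call $U$ *promising* for $Q$ if
$$\hat w_Q(U)\ge\theta_{|U|}\,\hat z_Q/2.$$

For $r\ge1$, an *interval of level $r$* is a non-empty interval $[u,v)\subseteq[0,1)$ whose endpoints are multiples of $L^{-2r}$. A *state* consists of a set $S$ of at most $k$ attributes and, for each $j\in S$, a level $r_j$ and an interval of that level, subject to
$$\sum_{j\in S}(r_j-1)\le\ell.$$
It defines a box whose remaining sides are $[0,1)$.

`Pattern Growth`

Start with $\mathcal Q=\emptyset$ and visit the empty state. To visit a state with attribute set $S$ and box $Q$:

1. If $\hat z_Q\le3\eta$, add $Q$ to $\mathcal Q$.
2. Otherwise, for every promising $U$ with $U\cap S=\emptyset$ and $|S|+|U|\le k$, visit every state that extends the present one to $S\cup U$.

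### 4.3. Choosing the hypothesis

`Greedy Pattern Selection`

1. Start with $G=\emptyset$. If $\mathcal Q$ is empty, go to step 3.
2. Repeat $\lceil ND\ln(8/\epsilon)\rceil$ times: choose $Q\in\mathcal Q$ to maximize the estimate of $P((Q\cap F)\setminus G)$, and replace $G$ by $G\cup Q$.
3. Output $G$.

## 5. Proofs of the upper bounds

We first assume that every query is answered within its tolerance, and deal with sampling at the end. The *$j$-line* through $x$ is the set of points of $X$ that agree with $x$ outside coordinate $j$.

For a cutpoint $a$ of attribute $j$, let $E_a$ be the $j$-cylinder of points on whose $j$-line $f$ changes value at $a$. By separation, $a$ belongs to exactly one target box, and every line in $E_a$ meets that box. Put $s_a=1$ if $a$ is a lower cutpoint and $s_a=-1$ if it is an upper one.

**Proposition 5.1.** *The family $\mathcal H$ has the following properties.*

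*(a) Each $H\in\mathcal H$ is contained in a target box of degree at most $K$, and $|\mathcal H|\le8KN$.*

*(b) For each cutpoint $a$ of each attribute $j$, there is a $j$-cylinder $E_a^*$ with $P(E_a^*)\le\zeta$ such that every $j$-line in $E_a\setminus E_a^*$ meets a member of $\mathcal H$ at a point with $|x_j-a|\le3\omega$.*

**Proof:** Fix $j$ and $c$. For a $j$-cylinder $C$, let $\pi(C)$ be the integral of $p$ over the section $C\cap\{x_j=c\}$. Smoothness gives $P(C)\le\Lambda\pi(C)$ and $\pi(X)\le\Lambda$.

In the definition of $J_{j,c}(C)$, replace the density on each $j$-line by its value at $x_j=c$. The relative change in the density is at most $2\omega\Lambda$, measured against that value. So $J_{j,c}(C)$ changes by at most $4\omega\Lambda^2\le\alpha/2$.

The window $[c-\omega,c+2\omega]$ contains at most one cutpoint of attribute $j$, since $3\omega<\min\{\gamma,\sigma\}$. If it contains none, the two modified integrals cancel, and no cylinder is confirmed.

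Suppose that it contains $a$. Lines outside $E_a$ again contribute nothing. Each line in $E_a$ contributes $s_a\vartheta$ times its density at $c$, where $\vartheta\in[0,1]$ is the fraction of $[c-\omega,c)$ below $a$ minus the fraction of $[c+\omega,c+2\omega)$ below $a$. Therefore
$$\bigl|\hat J_{j,c}(C)-s_a\vartheta\,\pi(E_a\cap C)\bigr|\le\alpha,\tag{3}$$
and $\vartheta=1$ if $c\le a\le c+\omega$.

(a) Suppose that $H$ comes from $(j,c,s)$. By (3), the window contains a cutpoint $a$ with $s_a=s$, and every confirmed cylinder meets $E_a$. Let $B$ be the target box to which $a$ belongs.

After step 1, the lower endpoint of $I_i(B)$ is less than $u_i$, and its upper endpoint is greater than $v_i$. If $u_i\le\sigma$, regularity forces the lower endpoint to be $0$, and similarly at the upper end. Hence $[u_i,v_i)\subseteq I_i(B)$ after step 2. The $j$th side of $H$ lies in $I_j(B)$ because $|I_j(B)|\ge4\omega$.

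Thus $H\subseteq B$, so $A(B)\subseteq A(H)$ and $B$ has degree at most $K$. Such target boxes have at most $2KN$ cutpoints in all, and each cutpoint lies in at most four windows.

(b) Choose $c$ with $c\le a<c+\omega$, and take $s=s_a$. By (3), any cylinder $C$ that is tested and not confirmed has $P(E_a\cap C)\le2\Lambda\alpha$. If $X$ is not confirmed, we may take $E_a^*=E_a$.

Otherwise, in step 1, the sets $\{x_i<u_i-\omega\}$ and $\{x_i\ge v_i+\omega\}$ are empty or unconfirmed. A slab of width $\omega$ has probability at most $\Lambda\omega\le\Lambda\alpha$, and step 2 only enlarges the sides. So, for each $i\ne j$,
$$P\bigl(E_a\cap\{x_i\notin[u_i,v_i)\}\bigr)\le6\Lambda\alpha.\tag{4}$$
If $H$ is kept, the lines of $E_a$ that miss it have probability at most $6K\Lambda\alpha=\zeta/2$. The other lines meet $H$ within $3\omega$ of $a$.

If $H$ is discarded, we take $E_a^*=E_a$. When some side is empty, (4) gives $P(E_a)\le\zeta$. When the degree exceeds $K$, there are $K$ attributes other than $j$ whose sides have length less than $1-\sigma$. Applying (1) and (4) to these gives
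$$P(E_a)\le e^{-K/\kappa}+6K\Lambda\alpha\le\zeta.\qquad\square$$

We next show that $\mathcal H$ carries information about every target box of low degree, including those with no uncovered face. For a target box $T$, call $x\in Z$ *guided towards $T$* if $V_H(x)\subseteq V_T(x)$ for some $H\in\mathcal H$.

**Lemma 5.2.** *If $T$ has degree at most $k$, the points of $Z$ that are not guided towards $T$ have probability at most $\eta/2$.*

**Proof:** Write $A(T)=\{j_1,\dots,j_n\}$, and draw $x^0$ from $P$. Obtain $x^i$ from $x^{i-1}$ as follows: if coordinate $j_i$ lies outside $I=I_{j_i}(T)$, replace it by a uniform point of $I$.

If $x^{i-1}$ has density at most $Cp$, then $x^i$ has density at most
$$Cp\,\Bigl(1+\Lambda\frac{1-|I|}{|I|}\Bigr)\le C\kappa\,p .$$
So every $x^i$ has density at most $\kappa^kp$.

Suppose that $x^0\in Z$. Since $x^n\in T$, there is an $i$ with $x^{i-1}\in Z$ and $x^i\in F$. Then $j_i\in V_T(x^0)$, and $x^{i-1}\in E_a$ for some cutpoint $a$ of attribute $j_i$. Unless $x^{i-1}\in E_a^*$, its $j_i$-line contains a point of some $H\in\mathcal H$. That point agrees with $x^0$ outside $V_T(x^0)$, so $x^0$ is guided towards $T$.

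There are at most $k$ choices of $i$, and at most $2N$ choices of $a$ for each. The required probability is therefore at most $2Nk\kappa^k\zeta=\eta/2$. $\square$

The next two lemmas show that (2) has a cheap solution at almost every negative point. Let $\mathcal B$ be the list of target boxes of degree at most $K$, and put $\rho=1/(8K\kappa)$.

**Lemma 5.3.** *Draw $x$ from $P$. Independently, form $R$ by including each attribute independently with probability $\rho$. The probability that $x\in Z$ and that $R$ contains $t$ pairwise disjoint sets of the form $V_B(x)$, with $B\in\mathcal B$, is at most $2^{1-t}$.*

**Proof:** Given $x\in Z$ and $R$, put $R_0=R$. For $i=1,2,\dots$, let $B^{(i)}$ be the first box in $\mathcal B$ whose violation set at $x$ lies in $R_{i-1}$, and set
$$S_i=A(B^{(i)})\cap R_{i-1},\qquad R_i=R_{i-1}\setminus S_i .$$
Stop when there is no such box. Each $S_i$ is non-empty, because $x\in Z$. The union $S$ of the $S_i$ meets every set $V_B(x)\subseteq R$ with $B\in\mathcal B$. Hence $|S|\ge t$ on the event in the statement.

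Fix $n\ge t$ and consider the pairs $(x,R)$ with $|S|=n$. List $S$ as $j_1,\dots,j_n$, block by block, in increasing order within each block. Call $v\in[0,1)^n$ *admissible* if $v_m\in I_{j_m}(B^{(i)})$ whenever $j_m\in S_i$. The admissible vectors have volume at least $\sigma^n$.

For admissible $v$, map $(x,R,v)$ to $(x',R',v',e)$, where:

- $x'$ and $v'$ result from exchanging $x_{j_m}$ with $v_m$ for every $m$;
- $R'=R\setminus S$;
- $e$ records, for each $j_m\in S_i$, its position in $A(B^{(i)})$ and whether it ends its block.

There are at most $(2K)^n$ possible records $e$.

This map is injective. Suppose that $S_1,\dots,S_{i-1}$ have been recovered and their coordinates restored from $v'$. The resulting point $y$ differs from $x$ only within $R_{i-1}$, and it lies in $B^{(i)}$. Any box containing $y$ has its violation set at $x$ inside $R_{i-1}$. So $B^{(i)}$ is the first box of $\mathcal B$ that contains $y$, and $e$ then identifies $S_i$. Continuing in this way recovers $x$, $v$ and $R=R'\cup S$.

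Divide the domain into the finitely many pieces on which $R$, $e$ and $(j_1,\dots,j_n)$ are constant. On each piece the map permutes real coordinates, so it preserves volume. If $\mu$ is the law of $R$, smoothness gives
$$p(x)\mu(R)\le\Bigl(\frac{\Lambda\rho}{1-\rho}\Bigr)^np(x')\mu(R').$$
Integrating, and using injectivity, we find
$$\sigma^n\Pr(x\in Z,\ |S|=n)\le\Bigl(\frac{2K\Lambda\rho}{1-\rho}\Bigr)^n .$$
The probability is thus at most $2^{-n}$. Summing over $n\ge t$ gives the result. $\square$

**Lemma 5.4.** *The points $x\in Z$ at which (2) has value greater than $1$ have probability at most $\eta/2$.*

**Proof:** Fix such a point. By linear programming duality, followed by scaling down, there is a probability measure $\nu$ on $\mathcal V(x)$ with
$$\nu(\{V:V\supseteq U\})\le L^{-|U|}\quad\text{for every }U.$$
Assign the elements of $R$ independently and uniformly to $2t$ classes. A given class $W$ contains each attribute independently with probability $\rho_0=\rho/(2t)$, and $\rho_0L\ge4k$. Put
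$$\Psi=\sum_{V\subseteq W}\nu(V)\rho_0^{-|V|}.$$
Then $\mathbb E\Psi=1$, and
$$\mathbb E\Psi^2=\sum_{V,V'}\nu(V)\nu(V')\rho_0^{-|V\cap V'|}\le\sum_V\nu(V)\sum_{U\subseteq V}(\rho_0L)^{-|U|}\le\Bigl(1+\frac1{4k}\Bigr)^k<\frac43 .$$
By the Cauchy–Schwarz inequality, $W$ contains a member of $\mathcal V(x)$ with probability at least $3/4$. The expected number of classes that fail to do so is at most $t/2$. By Markov's inequality, at least $t$ classes succeed with probability at least $1/2$.

By Proposition 5.1(a), each member of $\mathcal V(x)$ contains $V_B(x)$ for some $B\in\mathcal B$. The event of Lemma 5.3 therefore has conditional probability at least $1/2$ at $x$. So the points in question have probability at most $2^{2-t}\le\eta/2$. $\square$

Let $T$ be a target box of degree at most $k$. For levels $r=(r_j)_{j\in A(T)}$ with $\sum_j(r_j-1)\le\ell$, let $T^r$ be the box whose $j$th side, for $j\in A(T)$, is the largest interval of level $r_j$ inside $I_j(T)$. These intervals exist because $L^2\ge2/\sigma$. There are at most $D$ choices of $r$.

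**Lemma 5.5.** *We have $P\bigl(T\setminus\bigcup_rT^r\bigr)\le1/M$.*

**Proof:** For $x\in T$, let $r_j(x)$ be the least level at which the inner interval contains $x_j$, or $\infty$ if there is none. If $x$ is uncovered, then $\sum_j(r_j(x)-1)>\ell$. So there are integers $0\le e_j<r_j(x)$ with sum $\ell+1$.

When $e_j\ge1$, the coordinate $x_j$ is confined to a set of length at most $2L^{-2e_j}$. By (1), each vector $(e_j)$ accounts for probability at most $(2\Lambda/L^2)^{\ell+1}$. There are at most $k^{\ell+1}$ such vectors, and $2k\Lambda\le L$. The total is at most $L^{-\ell-1}\le1/M$. $\square$

**Proposition 5.6.** *`Pattern Growth` makes at most $(64kL^5)^kM^5$ visits. Every $Q\in\mathcal Q$ has $z_Q\le4\eta$, and every box $T^r$ is contained in a member of $\mathcal Q$.*

**Proof:** The bound on $z_Q$ follows from $\tau\le\eta$. At a state that reaches step 2, we have $z_Q>2\eta$. Consequently
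$$\tau\le\theta_uz_Q/16\quad\text{for all }u,\qquad \tfrac{15}{16}z_Q\le\hat z_Q\le\tfrac{17}{16}z_Q .$$
It follows that $U$ is promising if $w_Q(U)\ge\theta_{|U|}z_Q$. It also follows that every promising $U$ has $w_Q(U)\ge\theta_{|U|}z_Q/4$.

The definition of $g_x$ gives $\sum_Uw_Q(U)L^{-|U|}\le z_Q$. So the number of promising sets of size $u$ is at most
$$4L^u/\theta_u\le(32kL)^u .$$
A visit is determined by the following choices along the path leading to it:

- the sizes of the sets added, in at most $2^k$ ways;
- their positions in the lists of promising sets of those sizes, in at most $(32kL)^k$ ways;
- the levels, in order of addition, in at most $D\le M$ ways;
- the intervals, in at most $L^{4(k+\ell)}\le L^{4k}M^4$ ways.

Multiplying gives the first assertion.

Now fix $T^r$. For $S\subseteq A(T)$, consider the state that uses the levels and sides of $T^r$ on $S$. Its box $Q$ contains $T^r$. Suppose that this state is visited and reaches step 2.

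Every $x\in Q$ has $V_T(x)\subseteq A(T)\setminus S$. If $x\in Q\cap Z$ is guided towards $T$, then some $V_H(x)$ is contained in $A(T)\setminus S$. This set is non-empty, since $H\subseteq F$, so it belongs to $\mathcal V(x)$. Lemmas 5.2 and 5.4 and the constraints in (2) now give
$$\sum_{\emptyset\ne U\subseteq A(T)\setminus S}w_Q(U)\ge z_Q-\eta\ge z_Q/2 .$$
On the other hand,
$$\sum_{\emptyset\ne U\subseteq A(T)}\theta_{|U|}\le\frac14\Bigl(\bigl(1+\tfrac1{2k}\bigr)^k-1\Bigr)+\frac14<\frac12 .$$
Some non-empty $U\subseteq A(T)\setminus S$ is therefore promising, and the corresponding state on $S\cup U$ is visited.

Starting from $S=\emptyset$, this can happen at most $k$ times. Thus one of these states has its box added to $\mathcal Q$. $\square$

**Proof of Theorem 3.1:** By (1) and the assumption on $k$, the target boxes of degree greater than $k$ have total probability at most $N/M=\epsilon/8$. By Lemma 5.5 and Proposition 5.6, at most $ND$ members of $\mathcal Q$ suffice to cover all of $F$ except for probability $\epsilon/4$. In particular, the empty output is accurate enough if $\mathcal Q=\emptyset$.

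Otherwise, let $\Delta_i$ be the value of $P(F\setminus G)-\epsilon/4$ after $i$ greedy steps. Some member of $\mathcal Q$ covers new positive mass at least $\Delta_i/(ND)$. Allowing for estimation error,
$$\Delta_{i+1}\le\Bigl(1-\frac1{ND}\Bigr)\Delta_i+2\tau .$$
The final value is at most $\epsilon/8+2ND\tau\le\epsilon/4$, so $P(F\setminus G)\le\epsilon/2$. The number of boxes chosen is at most $\lceil ND\ln(8/\epsilon)\rceil\le M^2$. Hence $P(G\cap Z)\le4\eta M^2\le\epsilon/2$, and the error is at most $\epsilon$.

Since $L\ge\ln M$, we have $\ell\le\ell^*=\lceil\ln M/\ln\ln M\rceil$. If $k=O(\log M)$, then
$$\ln D\le\ell^*\ln\bigl(e(1+k/\ell^*)\bigr)=o(\ln M),$$
which gives the sharper bound on the output size.

The parameters satisfy
$$K,L\le(k\kappa\ln M)^{O(1)},\qquad 1/\tau\le\kappa^{O(k)}\mathrm{poly}(M,1/\gamma).$$
We also have $|\mathcal U|\le8NK^{k+1}$, and (2) has at most $8KN2^k$ variables. The bound on the number of queries, and on the time to evaluate each at a point, follows from Proposition 5.6 and the inequality $(\ln M)^k\le k!\,M$.

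It remains to answer the queries from data. We use an independent sample for each stage. The queries of the first stage belong to a fixed family of size $O(d^2/\omega^2)$. Given $\mathcal H$, those of the second are indexed by a state and at most one member of $\mathcal U$. Those of the third are indexed by at most $M^2$ states. There are at most $(d+1)^kL^{4k}M^5$ possible states.

By Hoeffding's inequality, $O(\tau^{-2}\log(n/\delta))$ examples answer all the queries in a family of size $n$, with probability at least $1-\delta/3$. This yields the stated sample size and running time. $\square$

**Proof of Corollary 3.2:** The perturbed target is $(\sigma/3)$-regular. There are at most $2dN^2$ pairs of cutpoints on a common attribute, and each pair falls within distance $\gamma$ with probability at most $\gamma/\xi$. Taking $\gamma=\delta\xi/(4dN^2)$, the target is $\gamma$-separated with probability at least $1-\delta/2$. Apply Theorem 3.1 with confidence parameter $\delta/2$ and $k=\lceil3\kappa\ln M\rceil$. $\square$

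For monotone targets only the first stage is needed. The argument is an approximate form of Harris's correlation inequality [15].

**Proof of Theorem 3.4:** Run `Face Detection` with $\zeta=\epsilon^2/(8dN)$. Replace every upper endpoint of every member of $\mathcal H$ by $1$, and let $G$ be the union of the resulting boxes. By Proposition 5.1(a) and monotonicity, $G\subseteq F$. Put $Y=F\setminus G$.

Let $\phi_j$ and $\psi_j$ be the conditional probabilities of $Y$ and $Z$ given $x_1,\dots,x_j$. We display only their dependence on $x_j$. Let $u,v$ be independent copies of $x_j$, independent of the other coordinates. The martingale decomposition of the covariance gives
$$-P(Y)P(Z)=\sum_{j=1}^d\mathbb E\Bigl[\mathbb I[u>v]\,\bigl(\phi_j(u)-\phi_j(v)\bigr)\bigl(\psi_j(u)-\psi_j(v)\bigr)\Bigr].$$
For $u>v$, the last factor lies in $[-1,0]$. Writing $x^u$ for $x$ with $x_j$ replaced by $u$, we deduce that
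$$P(Y)P(Z)\le\sum_{j=1}^d\Pr\bigl(u>v,\ x^u\in Y,\ x^v\notin Y\bigr).$$
In this event $x^v\notin G$, because $G$ is monotone, and so $x^v\in Z$. Hence $x\in E_a$ for some cutpoint $a\le u$ of attribute $j$. Since $x^u\notin G$, Proposition 5.1(b) shows that $x\in E_a^*$ or $u\le a+3\omega$. Each summand is therefore at most $N(\zeta+3\omega\Lambda)\le2N\zeta$, and
$$P(Y)P(Z)\le\epsilon^2/4 .$$
Estimate $P(Z)$ to within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, output $X$, whose error is at most $\epsilon$. Otherwise $P(Z)>\epsilon/2$, so $P(Y)\le\epsilon/2$, and we output $G$. There are at most $8KN$ boxes, and the number of queries and the inverse tolerance are polynomial in the stated parameters. $\square$

## 6. Proof of the lower bound

The idea is to cover the faces of a parity function by other boxes that reveal nothing about it. We then use the orthogonality argument of [7, 21].

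Divide $d=kn$ attributes into $k$ blocks of size $n\ge k$. A *transversal* $S$ contains one attribute from each block. Let $\chi_S(x)=1$ if an even number of the coordinates in $S$ are less than $\frac12$, and let $\chi_S(x)=-1$ otherwise.

**Lemma 6.1.** *Let $P$ be a product distribution whose marginal densities are symmetric about $\frac12$. Let $W\subseteq X$ satisfy $z=P(X\setminus W)\ge4^{-k}$, where $k\ge8$. Suppose that the positive set is $W\cup\{\chi_S=1\}$, for a uniformly random transversal $S$. If $q/\tau^2<n^k$, the queries can be answered so that the algorithm achieves error at most $4^{-k-1}$ with probability less than $1/2$.*

**Proof:** Consider reference labels that equal $1$ on $W$ and are fair coin tosses elsewhere. Answer each query by its reference expectation whenever that is valid. Fix the internal randomness of the algorithm, and follow its run on the reference answers.

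For a query $\phi$, the true and reference expectations differ by
$$\frac12\int_{X\setminus W}\bigl(\phi(x,1)-\phi(x,0)\bigr)\chi_S(x)\,dP(x).$$
The functions $\chi_S$ are orthonormal in $L^2(P)$. By Bessel's inequality, this difference exceeds $\tau$ in absolute value for at most $1/(4\tau^2)$ transversals.

Let $h$ be the output of the run. If its error for $S$ is at most $z/4$, then
$$\int_{X\setminus W}(2h-1)\chi_S\,dP\ge z/2.$$
By Bessel's inequality again, this holds for at most $4/z$ transversals. The success probability is therefore at most
$$\frac{q/(4\tau^2)+4^{k+1}}{n^k}<\frac14+4\cdot2^{-k}<\frac12.\qquad\square$$

**Proof of Theorem 3.3:** The set $\{\chi_S=1\}$ is a union of $2^{k-1}$ boxes with all cutpoints at $\frac12$. We call these the *hidden boxes*. Suppose that $W$ contains every point having a coordinate in $(\frac12-\lambda,\frac12+\lambda)$. Then moving the cutpoints of the hidden boxes by less than $\lambda$ does not alter their union with $W$. We give two constructions of such a set $W$.

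*First construction.* Take $n=k$, $\lambda=1/(12k)$ and the uniform distribution. For each block, take the $2^{k-1}$ boxes whose sides in that block are $[0,\frac12+2\lambda)$ or $[\frac12-2\lambda,1)$, with an odd number of the first kind. Let $W$ be the union of all these boxes after their cutpoints have been moved, in any way, by less than $\lambda$.

A coordinate in $(\frac12-\lambda,\frac12+\lambda)$ lies in sides of both kinds, so any point with such a coordinate belongs to $W$. A point lies outside $W$ if all its coordinates are more than $3\lambda$ from $\frac12$ and each block has an even number of coordinates below $\frac12$. Thus
$$P(X\setminus W)\ge2^{-k}\Bigl(1-\frac1{2k}\Bigr)^{k^2}\ge4^{-k}.$$
Together with the hidden boxes, we have a $\frac14$-regular target with $(k+1)2^{k-1}$ boxes of degree $k$. Under a $\xi$-perturbation with $\xi<\lambda$, the set $W$ is independent of $S$. Conditioning on $W$ and applying Lemma 6.1 proves (b), since $M=2^{\Theta(k)}$.

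*Second construction.* Suppose that $n=\lfloor\kappa^{1/16}\rfloor>k$, and put $\lambda=\sigma/4$. Give the coordinates independent densities proportional to $\Lambda^{|u-1/2|}$. This distribution is $\Lambda$-smooth. For each attribute $j$, take the box of degree one with $j$th side $[\frac12-2\lambda,\frac12+2\lambda)$, translated by less than $\lambda$. Let $W$ be the union of these $d$ boxes.

By Jensen's inequality, the normalizing constant of each marginal is at least $\Lambda^{1/4}$. Each translated side has length $\sigma$ and lies within $3/16$ of $\frac12$. So each box has probability at most
$$\sigma\Lambda^{-1/16}\le\kappa^{-1/16}\le1/n.$$
Hence $P(X\setminus W)\ge(1-1/n)^{kn}\ge4^{-k}$.

To prove (a), put $n=\max\{k,\lfloor\kappa^{1/16}\rfloor\}$ and use the corresponding construction. Number the $N$ boxes with the hidden ones last, put $\gamma=\lambda/(2N)$, and add $i\gamma$ to every cutpoint of the $i$th box. The resulting target is $\sigma$-regular and $\gamma$-separated, and $W$ does not depend on $S$. The numbers $d$, $N$ and $1/\gamma$ are at most $2^{O(k)}\kappa^{O(1)}$.

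Lemma 6.1 gives $q/\tau^2\ge n^k$. Finally, $\kappa^{1/16}\le n+1\le n^2$, so $k\kappa\le n^{33}$. $\square$

## 7. Conclusions

We have shown that, for smooth distributions and regular targets, a slight separation of the cutpoints changes the complexity of pattern generation. The problem becomes fixed-parameter tractable in the degree and $\kappa$. For fixed $\kappa$, unions of boxes of any degree can be learned by unions of boxes in almost polynomial time. For statistical query algorithms, the exponents obtained are of the right order.

The construction in Section 6 also explains the remaining cost. It comes from cutpoints that no negative observation comes close to. In this sense robustness, which improves the generalization bounds of [2], is what makes a pattern hard to find.

Our lower bound applies only to statistical query algorithms. It uses inverse-polynomial accuracy and, in its smoothed form, perturbations of size $O(1/\log N)$. We do not know whether polynomial time is possible for general regular targets when the accuracy, or the size of the perturbation, is a fixed constant.
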